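# A simple convergence proof for an algorithm for the simple bilevel programming (SBP) problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dempe, Dutta, Pandit and Rao proposed an algorithm that minimizes a convex function over the solution set of a smooth convex problem, and proved that it converges without a Lipschitz assumption on the gradient. In this article we give a short, direct proof of their theorem. A small slope along the search direction makes the iterate nearly optimal for the lower level problem, while a large slope lowers the objective by a fixed amount. It then suffices to count the iterations with large slope. The same estimates show that on a compact constraint set the relaxation parameters need only tend to zero, instead of being summable.

**Keywords:** Bilevel Programming, Convex Optimization, Projected Gradient, Armijo Rule.

## 1 Introduction

Our subject is the simple bilevel programming (SBP) problem

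$$
\begin{cases}\min f(x)\\ \text{subject to } x\in\operatorname{argmin}\{g(y):y\in C\}.\end{cases}\tag{1.1}
$$

The standing hypotheses are these.

- The set $C\subset\mathbb R^n$ is closed and convex.
- Both objectives $f,g:\mathbb R^n\to\mathbb R$ are convex, and hence continuous.
- The gradient $\nabla g$ exists and is continuous on a neighbourhood of $C$.
- The solution set $S$ of (1.1) is non-empty. This is automatic if $C$ is non-empty and compact.

We fix $x^*\in S$ and write $\alpha=g(x^*)=\min_C g$ and $f^*=f(x^*)$.

Dempe, Dutta, Pandit and Rao [4] introduced the algorithm (SBP-LFS) for this problem, building on the projected gradient method as studied by Iusem [6]. Their main result [4, Theorem 4.1] is that its cluster points solve (1.1), up to the tolerance allowed in the subproblems.

Theirs is the only proof of this result known to us. It first shows that the levels used in the subproblems converge. It then passes to limits of the iterates, the gradient parameters, the projected points and the Armijo steps. Cases are distinguished according to whether the slope vanishes infinitely often and whether the limiting step is zero. The last case is settled by contradiction, after a passage to the limit in the rejected Armijo tests. Three auxiliary results [4, Lemmas 3.1, 3.2 and 3.4] are used along the way.

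The proof below replaces this by two estimates and a count. It needs no limit of the levels, parameters, projections or steps, and it never examines a rejected step. None of the three lemmas is used, and $C$ need not be compact.

The tools are classical, and our contribution is to arrange them into a direct proof. Deducing convergence from a uniform decrease away from the solutions is the idea behind Polak's algorithm models [8]. Uniform continuity of the gradient is used in the analysis of line searches by Ortega and Rheinboldt [7], Calamai and Moré [2] and Salzo [9]. The closest single level result is stated by Bonettini and Prato [1, Theorem 2.1]. It covers sequences that decrease the objective at least as much as an Armijo step does, which corresponds to $\eta_k=0$ below, and their Lemma 2.1 contains the usual telescoping sum. Grapiglia and Sachs [5] allow non-summable relaxation terms in unconstrained line searches.

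Section 2 deals with the upper level, and Section 3 recalls two textbook inequalities. Section 4 contains the algorithm, the new proof and two further convergence statements. Section 5 shows by an example that summability cannot be dropped when $C$ is unbounded.

## 2 The general scheme for SBP

At iteration $k$ the method has a level $\alpha_k\ge\alpha$, a relaxation parameter $\eta_k>0$ and a tolerance $\epsilon_k\ge0$. The next iterate $x_{k+1}$ is an $\epsilon_k$-minimizer of

$$
\begin{cases}\min f(x)\\ \text{subject to } g(x)\le\alpha_k+\eta_k,\quad x\in C.\end{cases}\tag{$P_k$}
$$

This means that $x_{k+1}$ is feasible and $f(x_{k+1})\le f(x)+\epsilon_k$ for every feasible $x$. As observed in [4], the point $x^*$ is always feasible, so

$$
f(x_{k+1})\le f^*+\epsilon_k.\tag{2.1}
$$

The real task is therefore to prove that cluster points minimize $g$ over $C$. The tolerance in (2.1) can persist in the limit, as the next example shows.

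**Example 2.1.** Let $C=[0,1]$, $g\equiv0$, $f(x)=x$ and $\epsilon_k=\epsilon\in(0,1]$. Then $x_k\equiv\epsilon$ is an admissible sequence, whereas $S=\{0\}$. $\square$

Accordingly, the proof in [4] gives an $\epsilon$-solution for a fixed tolerance $\epsilon$, and an exact solution for tolerances decreasing to zero. Theorem 4.1 below contains both statements.

## 3 Preliminary results

We use the gradient inequality and the characterization of the projection $P_C$:

$$
g(u)-g(v)\le\langle\nabla g(u),u-v\rangle\qquad(u,v\in C),\tag{3.1}
$$

$$
\langle w-P_C(w),\,v-P_C(w)\rangle\le0\qquad(w\in\mathbb R^n,\ v\in C).\tag{3.2}
$$

For (3.1), divide $g(u+t(v-u))-g(u)\le t(g(v)-g(u))$ by $t$ and let $t\downarrow0$. For (3.2), put $z=P_C(w)$. The function $t\mapsto\|z+t(v-z)-w\|^2$ attains its minimum over $[0,1]$ at $0$, so its derivative there is non-negative.

## 4 Convergence of the algorithm for (SBP) with smooth lower level objective

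We recall the algorithm of [4]. Let $T=\{2^{-j}:j\in\mathbb Z^+\}$ be the set of trial steps. It does not matter whether $j=0$ is included.

**Algorithm (SBP-LFS)**

1. Choose $x_0\in C$, $\sigma\in(0,1)$, parameters $0<\tilde\beta\le\beta_k\le\hat\beta$, tolerances $\epsilon_k\ge0$, and $\eta_k>0$ with $\sum_k\eta_k<\infty$.

2. Compute the projected point, the direction and the slope
$$
z_k=P_C(x_k-\beta_k\nabla g(x_k)),\qquad d_k=z_k-x_k,\qquad s_k=-\langle\nabla g(x_k),d_k\rangle .
$$
   (a) If $s_k=0$, put $\alpha_k=g(x_k)$.

   (b) If $s_k>0$, put $\alpha_k=g(x_k+\gamma_kd_k)$, where $\gamma_k$ is the largest $t\in T$ such that
$$
g(x_k+td_k)<g(x_k)-\sigma t s_k.\tag{4.1}
$$

3. Take an $\epsilon_k$-minimizer $x_{k+1}$ of $(P_k)$ and return to Step 2.

In both (a) and (b) we have $\alpha\le\alpha_k\le g(x_k)$. Hence (2.1) applies, and

$$
g(x_{k+1})\le g(x_k)+\eta_k\qquad\text{for all }k.\tag{4.2}
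$$

**Theorem 4.1.** *Every cluster point $\bar x$ of a sequence $\{x_k\}$ produced by (SBP-LFS) satisfies*

$$
\bar x\in\operatorname{argmin}_Cg\qquad\text{and}\qquad f(\bar x)\le f^*+\limsup_{k\to\infty}\epsilon_k.
$$

*In particular, $\bar x$ solves (1.1) if $\epsilon_k\to0$.*

*Proof.* Let $x_k\to\bar x$ along an infinite set of indices $K$.

*(i) A small slope gives near optimality.* By (3.2),

$$
\beta_k\langle\nabla g(x_k),z_k-v\rangle\le\langle d_k,v-z_k\rangle\qquad(v\in C).
$$

The choice $v=x_k$ gives $\|d_k\|^2\le\beta_ks_k$, and so $\|d_k\|\le\hat\beta\|\nabla g(x_k)\|$. Thus $x^*$ and all $x_k,z_k$ with $k\in K$ lie in a compact convex set $B\subset C$, of diameter $D$ say. Using (3.1) and then the choice $v=x^*$, we get for $k\in K$

$$
g(x_k)-\alpha\le s_k+\langle\nabla g(x_k),z_k-x^*\rangle\le s_k+\frac{D\|d_k\|}{\beta_k}\le s_k+D\sqrt{s_k/\tilde\beta}.\tag{4.3}
$$

*(ii) A large slope gives a fixed decrease.* Let $\delta>0$. Since $\nabla g$ is uniformly continuous on $B$, there is $t\in T$ such that

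$$
D\,\|\nabla g(u)-\nabla g(v)\|<(1-\sigma)\delta\qquad\text{whenever }u,v\in B,\ \|u-v\|\le tD.
$$

If $k\in K$ and $s_k\ge\delta$, then (3.1) yields

$$
g(x_k+td_k)-g(x_k)\le t\langle\nabla g(x_k+td_k),d_k\rangle<t\bigl(-s_k+(1-\sigma)\delta\bigr)\le-\sigma ts_k.
$$

So $t$ passes the test (4.1). Hence $\gamma_k\ge t$, and

$$
g(x_{k+1})\le\alpha_k+\eta_k\le g(x_k)-\sigma t\delta+\eta_k.\tag{4.4}
$$

*(iii) Counting.* Sum (4.4) over these indices and (4.2) over all others, up to any given iteration. Since $g\ge\alpha$ on $C$, we obtain

$$
\#\{k\in K:s_k\ge\delta\}\le\frac{g(x_0)-\alpha+\sum_k\eta_k}{\sigma t\delta}<\infty.
$$

As $\delta$ was arbitrary, $s_k\to0$ along $K$. Now $\bar x\in C$, and (4.3) gives $g(\bar x)=\alpha$. The bound on $f(\bar x)$ follows from (2.1). $\square$

**Remark 4.1.** Parts (i) and (ii) hold for any set $K$ on which $\{x_k\}$ is bounded, and they do not use summability. Taking $K=\{k\}$ shows that Step 2 is well defined. Indeed, (i) gives $s_k\ge0$, and (ii) with $\delta=s_k$ shows that the search in (b) terminates. Also, (4.3) gives $\alpha_k=\min_Cg$ in case (a).

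Cluster points certainly exist when $C$ is compact. For completeness we also prove the second convergence result of [4], Theorem 4.2 there, which provides them when only $S$ is bounded. A standard convexity argument replaces the appeal to [3, Lemma 2.1].

**Theorem 4.2.** *If $S$ and $\{\epsilon_k\}$ are bounded, then so is $\{x_k\}$. If moreover $\epsilon_k\to0$, some subsequence converges to a solution of (1.1).*

*Proof.* By (2.1) and (4.2) there is $M$ such that $f(x_k)\le f^*+M$ and $g(x_k)\le\alpha+M$ for all $k$. Suppose that $r_k=\|x_k-x^*\|\to\infty$ along a subsequence, and fix $R>\operatorname{diam}S$. Once $r_k\ge R$, the point $u_k=x^*+(R/r_k)(x_k-x^*)$ lies in $C$, and by convexity

$$
\|u_k-x^*\|=R,\qquad f(u_k)\le f^*+\frac{RM}{r_k},\qquad g(u_k)\le\alpha+\frac{RM}{r_k}.
$$

A cluster point of these $u_k$ belongs to $S$ and has distance $R$ from $x^*$, which is impossible. The last assertion follows from Theorem 4.1. $\square$

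Under the compactness assumption made in [4], the same two estimates give a stronger theorem.

**Theorem 4.3.** *Let $C$ be compact, and weaken the conditions on $\eta_k$ and $\beta_k$ in Step 1 to $0<\eta_k\to0$ and $\beta_k\ge\tilde\beta>0$. Then $g(x_k)\to\alpha$, and the conclusions of Theorem 4.1 hold.*

*Proof.* Use parts (i) and (ii) with $B=C$ and with $K$ the set of all indices. The bound $\hat\beta$ served only to construct $B$, so it is not needed. Given $\delta>0$, put

$$
e_k=g(x_k)-\alpha,\qquad c=\sigma t\delta,\qquad r=\delta+D\sqrt{\delta/\tilde\beta}.
$$

By (4.4) when $s_k\ge\delta$, and by (4.2) and (4.3) otherwise,

$$
e_{k+1}\le\max\{e_k-c,\ r\}+\eta_k.
$$

Choose $k_0$ so that $\eta_k\le\min\{c/2,r\}$ for $k\ge k_0$. Induction gives $e_{k_0+m}\le\max\{e_{k_0}-mc/2,\ 2r\}$, and hence $\limsup_k e_k\le2r$. Letting $\delta\downarrow0$ proves $g(x_k)\to\alpha$. The remaining claims follow from (2.1) and continuity. $\square$

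## 5 An example with an unbounded constraint set

Without compactness, Theorem 4.1 fails for every positive sequence $\{\eta_k\}$ with $\sum_k\eta_k=\infty$.

**Example 5.1.** Let

$$
C=\{(a,b)\in\mathbb R^2:b\ge1\},\qquad f\equiv0,\qquad g(a,b)=\sqrt{a^2+b^2}-b.
$$

Then $\alpha=0$ and $S=\{0\}\times[1,\infty)$, and every feasible point of $(P_k)$ is an exact minimizer. A computation gives $\|\nabla g(x)\|^2=2g(x)/\|x\|$. By (3.1) and $\|d_k\|\le\hat\beta\|\nabla g(x_k)\|$,

$$
g(x_k)-\alpha_k\le s_k\le\frac{2\hat\beta\,g(x_k)}{\|x_k\|}.\tag{5.1}
$$

Moreover, $g$ takes each value $\ell>0$ at points of $C$ of arbitrarily large norm, namely at $(\sqrt{\ell^2+2\ell b},\,b)$ with $b\ge1$.

Let $p=(1,1)\notin S$. If $p$ is feasible for $(P_k)$, take $x_{k+1}=p$. Otherwise take $x_{k+1}\in C$ with $g(x_{k+1})=\alpha_k+\eta_k$ and with norm so large that (5.1) gives $\alpha_{k+1}\ge\alpha_k+\eta_k/2$. If the second alternative occurred for all large $k$, then $\alpha_k\to\infty$ and $p$ would become feasible, a contradiction. So $p$ is chosen infinitely often, and it is a cluster point that does not solve (1.1). $\square$

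## References

[1] S. Bonettini and M. Prato, New convergence results for the scaled gradient projection method, *Inverse Problems* 31 (2015), 095008; arXiv:1406.6601.

[2] P. H. Calamai and J. J. Moré, Projected gradient methods for linearly constrained problems, *Mathematical Programming* 39 (1987), 93–116.

[3] S. Dempe, N. Dinh, J. Dutta and T. Pandit, Simple bilevel programming and extensions, Part II: Algorithms, arXiv:1912.06380 (2019).

[4] S. Dempe, J. Dutta, T. Pandit and K. S. Mallikarjuna Rao, A simple algorithm for the simple bilevel programming (SBP) problem, arXiv:2504.12168 (2025).

[5] G. N. Grapiglia and E. W. Sachs, A generalized worst-case complexity analysis for non-monotone line searches, arXiv:1911.06072 (2019).

[6] A. N. Iusem, On the convergence properties of the projected gradient method for convex optimization, *Computational and Applied Mathematics* 22 (2003), 37–52.

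[7] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

[8] E. Polak, *Computational Methods in Optimization: A Unified Approach*, Academic Press, 1971.

[9] S. Salzo, The variable metric forward-backward splitting algorithm under mild differentiability assumptions, *SIAM Journal on Optimization* 27 (2017), 2153–2181; arXiv:1605.00952.
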